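\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=3pt,topsep=3pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lsc}{\textit{lsc}}
\newcommand{\usc}{\textit{usc}}
\newcommand{\usco}{\textit{usco}}
\newcommand{\FPTusc}{\textit{FPTusc}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Necessary and Sufficient Conditions in Berge's Maximum Theorem for Possibly Discontinuous Functions with Noncompact Level Sets}
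\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much compactness is needed in Berge's maximum theorem. Feinberg, Kasyanov, and Kraemer derived continuity of values, together with existence, compactness, and upper semicontinuity of solutions, from feasible path transfer upper semicontinuity and $\KK\NN$-inf-compactness on a level set. Their theorem is improved here in three ways. (i) Compactness is required only along decisions whose slope, measured in an auxiliary complete metric, tends to zero. The resulting condition is necessary and sufficient in arbitrary topological spaces. (ii) Necessary and sufficient conditions, with the exact constant, are given for the solutions to keep these properties under all continuous perturbations of small oscillation, or of small Lipschitz constant. (iii) For epi-upper semicontinuous objective functions, the parameter spaces on which nets can be replaced with compact sets or with sequences are characterized. They include all products of metric spaces. The results are applied to an inventory problem with setup costs and infinitely many items.

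\medskip
\noindent\textbf{Keywords:} Berge's maximum theorem; inf-compactness; slope; perturbation; multifunction; inventory control
\end{abstract}

\section{Introduction}

This paper is concerned with the compactness assumption in Berge's maximum theorem. Let $X$ and $Y$ be topological spaces, let $\Phi:X\to2^Y$ assign to each parameter its feasible decisions, and let $u$ be an objective function. The value function and the solution multifunction of the problem $(X,Y,\Phi,u)$ are
\begin{equation}
u^*(x)=\inf_{y\in\Phi(x)}u(x,y),\qquad \Phi^*(x)=\{y\in\Phi(x):u(x,y)=u^*(x)\}.
\end{equation}
We say that \emph{Berge's conclusions} hold at $x$ if $u^*$ is continuous at $x$, the set $\Phi^*(x)$ is nonempty and compact, and $\Phi^*$ is upper semicontinuous (\usc{}) at $x$. Berge~\cite{Berge} proved them for a continuous function $u$ and a continuous compact-valued multifunction $\Phi$.

These assumptions were relaxed in several steps. Tian and Zhou~\cite{TZ92} showed that $u^*$ is \usc{} exactly when $u$ is feasible path transfer upper semicontinuous (\FPTusc{}). Feinberg, Kasyanov, and Zadoianchuk~\cite{FKZ} and Feinberg, Kasyanov, and Voorneveld~\cite{FKV} moved compactness from the feasible sets to the level sets of $u$ by means of $\KK$- and $\KK\NN$-inf-compactness. Feinberg and Kasyanov~\cite{FK} localized it to one parameter and one level. Feinberg, Kasyanov, and Kraemer~\cite[Theorem 9]{FKK} joined the two lines of work: Berge's conclusions hold at $x$ if $u$ is \FPTusc{} at $x$ and $\KK\NN$-inf-compact at $x$ on a level set $\{u\le\lambda\}$ with $\lambda>u^*(x)$.

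This condition is far from necessary. It fails for every unconstrained problem with a real continuous objective function on an infinite-dimensional normed space. As noted in~\cite[Section 3.3]{FKK}, a characterization of upper semicontinuity and compactness of solutions has been lacking. The one due to Tian and Zhou~\cite[Theorem 3]{TZ95} requires $\Phi$ to have compact values and a closed graph, and the ordinal maximum theorems in~\cite{MS,Cotrina} also deal with compact feasible sets.

The present paper replaces level sets of $u$ with level sets of its slope. Section~\ref{sec:notation} collects the definitions. Section~\ref{sec:minima} contains the following results.

Theorem~\ref{thm:local} and Corollary~\ref{cor:global} require compactness only along nets whose slope tends to zero. The slope is computed in auxiliary complete metrics, which may depend on the parameter and need not be related to the topology of $Y$. The discrete metric gives~\cite[Theorem 9]{FKK}. The condition is also necessary, with no assumptions on $X$, $Y$, or $\Phi$, so it supplies the missing characterization.

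The metrics that prove necessity in Theorem~\ref{thm:local} are built from the solutions. The main result, Theorem~\ref{thm:main}, is a characterization in which the metric is fixed in advance. The solution multifunction is \usc{} with nonempty compact values under all bounded continuous perturbations with Lipschitz constant less than $\kappa$ if and only if $u-u^*$ is $\KK\NN$-inf-compact and epi-upper semicontinuous where its slope is at most $\sigma$, for every $\sigma<\kappa$. This is proved for the discrete metric on any Tychonoff space, and for the given metric on a complete metric space. The first case yields a converse to the theorem in~\cite{FKK} and identifies the height $\lambda-u^*(x)$ with the size of the allowed perturbations. The second case covers problems whose level sets above the optimal value are never compact.

Theorem~\ref{thm:nets} describes the spaces $X$ on which it suffices to check $\KK\NN$-inf-compactness over compact sets or over convergent sequences. It extends~\cite[Theorem 1.2]{FKV} beyond compactly generated spaces. Theorems~\ref{thm:main} and~\ref{thm:nets} use epi-upper semicontinuity, which is stronger than the \FPTusc{} property, and both are false with the weaker property. Section~\ref{sec:metric} treats metric decision spaces, Section~\ref{sec:examples} gives counterexamples, and Section~\ref{sec:inventory} applies the results to inventory control.

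Several ideas used below are known. For a metric that generates the topology of $Y$, the hypothesis of Theorem~\ref{thm:local} is a parametric Palais--Smale condition. Its combination with Ekeland's principle~\cite{Ekeland} is classical, and it is close to Zolezzi's extended well-posedness~\cite{Zolezzi}; what Theorem~\ref{thm:local} adds is the free choice of metrics and the converse. Proving a converse by choosing a metric goes back to Bessaga~\cite{Bessaga}. Lemma~\ref{lem:envelope} is a discrete form of the envelope formula~\cite{Milgrom}, and the supporting function in Lemma~\ref{lem:tychonoff} is of the kind used by Kenderov and Revalski~\cite{KR}. Recovering epi-convergence from perturbed infima is standard when equi-coercivity is assumed~\cite[Chapter 9]{DalMaso}; in Theorem~\ref{thm:main} compactness is a conclusion, and the hypothesis concerns only solutions. For a single function and linear perturbations, attainment of minima implies relative weak compactness of level sets by the James-type theorems in~\cite{SR,PT}. Among recent contributions in other directions, Topalova and Zlateva~\cite{TopZ} dispense with compactness by perturbing the problem and discarding a meager set of parameters, and Cotrina, Fierro, and L\'opez~\cite{CFL} give sufficient conditions for stability under approximation of the data in Euclidean spaces.

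\section{Notation}\label{sec:notation}

Throughout, the sets $\Phi(x)$ are nonempty, $u$ is extended by $+\infty$ outside the graph $\Gr(\Phi)$, and \emph{the function $u^*$ is finite}. In Section~\ref{sec:exact} finiteness is no restriction. Indeed, replacing $u$ with $\arctan u$ on $\Gr(\Phi)$ makes $u^*$ finite and affects neither Berge's conclusions nor the hypotheses of~\cite[Theorem 9]{FKK}. The \emph{regret} is
\[
r(x,y)=u(x,y)-u^*(x)\in[0,+\infty].
\]
For a bounded function $g$ on $Y$ or on $X\times Y$, we write $u_g^*$ and $\Phi_g^*$ for the values and solutions of $u+g$. The function $r+g$ has the same solutions, and its value function is $r_g^*=u_g^*-u^*$. We set $\osc g=\sup g-\inf g$ and abbreviate lower semicontinuous as \lsc{}. A Tychonoff space is a completely regular Hausdorff space.

A multifunction $\Psi:X\to2^Y$ is \usc{} at $x$ if every open set containing $\Psi(x)$ contains $\Psi(z)$ for all $z$ near $x$. It is \usco{} if it is \usc{} everywhere and has nonempty compact values. Two classical facts will be used.
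\begin{itemize}
\item[(A)] The set $\Psi(x)$ is compact and $\Psi$ is \usc{} at $x$ if and only if, for every net $(x_\alpha,y_\alpha)$ in $\Gr(\Psi)$ with $x_\alpha\to x$, the net $(y_\alpha)$ has an accumulation point in $\Psi(x)$; see~\cite[Theorem 17.16]{AB}.
\item[(E)] Let $f$ be an \lsc{} function with finite infimum on a complete metric space $(Y,d)$. For all $\gamma>\inf f$ and $\varepsilon>0$ there is $y$ with $f(y)<\gamma$ and $f(y)\le f(y')+\varepsilon d(y,y')$ for all $y'$; see~\cite{Ekeland}.
\end{itemize}

\begin{definition}[Upper semicontinuity properties; cf.~\cite{TZ92,RW}]
The function $u$ is \emph{epi-\usc{}} at $(x,y)$ if, for each real $\gamma>u(x,y)$ and each neighborhood $V$ of $y$, the inequality $\inf_{y'\in V}u(z,y')<\gamma$ holds for all $z$ near $x$. It is \FPTusc{} at $x$ if this holds with $V=Y$ for every $y$, or equivalently, if $u^*$ is \usc{} at $x$.
\end{definition}

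If $u$ is \usc{} on $\Gr(\Phi)$ and $\Phi$ is lower semicontinuous, then $u$ is epi-\usc{} at every point.

\begin{definition}[$\KK\NN$-inf-compactness along a set; cf.~\cite{FKV,FK}]\label{def:kn}
A net $(x_\alpha,y_\alpha)$ with $x_\alpha\to x$ satisfies the \emph{$\KK\NN$-condition} for $u$ at $x$ if, whenever $\ell=\limsup_\alpha u(x_\alpha,y_\alpha)<+\infty$, the net $(y_\alpha)$ has an accumulation point $y$ with $u(x,y)\le\ell$. The function $u$ is \emph{$\KK\NN$-inf-compact at $x$ along} $S\subset X\times Y$ if every net in $S$ with $x_\alpha\to x$ satisfies this condition. We omit $S$ when $S=\Gr(\Phi)$, and we omit $x$ when the property holds at every $x$.
\end{definition}

The definition in~\cite{FKV,FKK} asks separately for an accumulation point in $\Phi(x)$ and for lower semicontinuity of $u$. It implies Definition~\ref{def:kn}, and the two are equivalent for Hausdorff $Y$, where a convergent net has only one accumulation point. The truncated problem in~\cite[Theorem 9]{FKK} is the restriction of $u$ to $\{u\le\lambda\}$, with every empty section replaced by the section at $x$. Hence the compactness hypothesis of that theorem implies, and for Hausdorff $Y$ is equivalent to, the following one:
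\begin{equation}\label{eq:fkk}
\text{$u$ is $\KK\NN$-inf-compact at $x$ along $\{u\le\lambda\}$ for some real $\lambda>u^*(x)$.}
\end{equation}

\section{Continuity of minima}\label{sec:minima}

This section has three parts. Section~\ref{sec:exact} characterizes Berge's conclusions for a single problem, Section~\ref{sec:perturb} characterizes their stability under perturbations, and Section~\ref{sec:nets} shows when nets can be avoided.

\subsection{Existence, compactness, and upper semicontinuity of solutions}\label{sec:exact}

A family $(d_x)_{x\in X}$ of metrics on the set $Y$ is called \emph{admissible} if, for each $x$, the metric $d_x$ is complete and $u(x,\cdot)$ is \lsc{} with respect to it. The (global) \emph{slope} of $u$ is
\[
s(x,y)=\inf\{\sigma\ge0: u(x,y)\le u(x,y')+\sigma d_x(y,y')\text{ for all }y'\in Y\},
\]
where $\inf\emptyset=+\infty$; cf.~\cite[Section 1.2]{AGS}. The functions $u$ and $r$ have the same slope, and it vanishes exactly on $\Gr(\Phi^*)$. The discrete metric, with values $0$ and $1$, is admissible for every problem, and for this metric $s=r$. Convergence, compactness, and continuity always refer to the original topology of $Y$ unless a metric is named.

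\begin{definition}[Slope-inf-compactness]
Given an admissible family, the function $u$ is \emph{slope-inf-compact} at $x$ if every net with $x_\alpha\to x$ and $s(x_\alpha,y_\alpha)\to0$ satisfies the $\KK\NN$-condition for $u$ at $x$.
\end{definition}

\begin{theorem}[Local maximum theorem and its converse]\label{thm:local}
Let $X$ and $Y$ be topological spaces, and let $x\in X$.
\begin{enumerate}
\item If $u$ is \FPTusc{} at $x$ and slope-inf-compact at $x$ for some admissible family, then Berge's conclusions hold at $x$.
\item If Berge's conclusions hold at $x$ and $\Phi^*(z)\ne\emptyset$ for all $z$ near $x$, then $u$ is \FPTusc{} at $x$ and slope-inf-compact at $x$ for some admissible family.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $m=\sup_U\inf_{z\in U}u^*(z)$, where $U$ runs over the neighborhoods of $x$. Then $m\le u^*(x)$. Choose real numbers $\gamma_n>m$ decreasing to $m$. For each pair $\alpha=(U,n)$ take $x_\alpha\in U$ with $u^*(x_\alpha)<\gamma_n$. By (E) there is $y_\alpha$ with $u(x_\alpha,y_\alpha)<\gamma_n$ and $s(x_\alpha,y_\alpha)\le1/n$. Direct the pairs by decreasing $U$ and increasing $n$. Slope-inf-compactness gives $y$ with $u(x,y)\le m$. Therefore $y\in\Phi^*(x)$ and $m=u^*(x)$, so $u^*$ is \lsc{} at $x$. It is also \usc{} at $x$ by assumption.

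Now consider a net in $\Gr(\Phi^*)$ with $x_\alpha\to x$. Its slopes are zero, and $u(x_\alpha,y_\alpha)=u^*(x_\alpha)\to u^*(x)$. Hence $(y_\alpha)$ has an accumulation point in $\Phi^*(x)$, and (A) applies.

(ii) The function $u$ is \FPTusc{} at $x$ because $u^*$ is continuous there. If $\Phi^*(z)=\emptyset$, let $d_z$ be discrete. Otherwise fix $y_z\in\Phi^*(z)$ and define
\[
w_z(y)=\begin{cases}0&\text{if }y=y_z,\\ r(z,y)&\text{if }0<r(z,y)<+\infty,\\ 1&\text{in the remaining cases,}\end{cases}
\qquad d_z(y,y')=w_z(y)+w_z(y')\quad\text{for }y\ne y'.
\]
Then $d_z$ is a metric. A $d_z$-Cauchy sequence $(y_n)$ that is not eventually constant satisfies $d_z(y_n,y_z)=w_z(y_n)\to0$, so $d_z$ is complete. All points other than $y_z$ are $d_z$-isolated, and $y_z$ minimizes $u(z,\cdot)$. Thus the family is admissible. Comparison with $y_z$ gives $s(z,y)\ge1$ for $y\notin\Phi^*(z)$. Consequently, a net with $x_\alpha\to x$ and $s(x_\alpha,y_\alpha)\to0$ eventually lies in $\Gr(\Phi^*)$. Along it $u(x_\alpha,y_\alpha)\to u^*(x)$, and by (A) the net $(y_\alpha)$ has an accumulation point in $\Phi^*(x)$. This is the $\KK\NN$-condition.
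\end{proof}

\begin{remark}\label{rem:fkk}
Theorem~\ref{thm:local}(i) contains~\cite[Theorem 9]{FKK}. Suppose that $u$ is \FPTusc{} at $x$ and satisfies~\eqref{eq:fkk}, and take the discrete metric. If $x_\alpha\to x$ and $s(x_\alpha,y_\alpha)=r(x_\alpha,y_\alpha)\to0$, then $\limsup_\alpha u(x_\alpha,y_\alpha)\le u^*(x)<\lambda$. The net is therefore eventually in $\{u\le\lambda\}$, and $u$ is slope-inf-compact at $x$.
\end{remark}

The global form of the theorem is an equivalence with no side conditions.

\begin{corollary}[Maximum theorem]\label{cor:global}
Let $X$ and $Y$ be topological spaces.
\begin{enumerate}
\item Berge's conclusions hold at every $x\in X$ if and only if, for some admissible family, $u$ is \FPTusc{} and slope-inf-compact at every $x\in X$.
\item The multifunction $\Phi^*$ is \usco{} if and only if, for some admissible family, $r$ is slope-inf-compact at every $x\in X$.
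\end{enumerate}
\end{corollary}

\begin{proof}
The family constructed in the proof of Theorem~\ref{thm:local}(ii) does not depend on the point $x$, which gives (i). Statement (ii) is (i) applied to $r$, whose value function is zero.
\end{proof}

\subsection{Stability of solutions under continuous perturbations}\label{sec:perturb}

We now fix one metric $d$ for all parameters. The space $X$ remains arbitrary, and one of the following is assumed.
\begin{itemize}
\item[(T)] $Y$ is a Tychonoff space, and $d$ is the discrete metric.
\item[(M)] $d$ is a complete metric generating the topology of $Y$, and $u(x,\cdot)$ is \lsc{} on $Y$ for each $x$.
\end{itemize}
In both cases $d$ is admissible. Let $\Lip g$ be the Lipschitz constant of $g:Y\to\RR$ with respect to $d$, and put
\[
\GG_\kappa=\{g:Y\to\RR\text{ bounded and continuous}:\Lip g<\kappa\},\qquad S_\sigma=\{(x,y):s(x,y)\le\sigma\}.
\]
In case (T) these become $\Lip g=\osc g$ and $S_\sigma=\{r\le\sigma\}$.

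\begin{theorem}[Characterization of stable solutions]\label{thm:main}
Assume (T) or (M), and let $0<\kappa\le+\infty$. The following statements are equivalent:
\begin{enumerate}
\item For each $g\in\GG_\kappa$, the multifunction $\Phi_g^*$ is \usco{}.
\item For each $g\in\GG_\kappa$, the sets $\Phi_g^*(x)$ are nonempty and compact, and $u_g^*-u^*$ is continuous.
\item For each $\sigma\in(0,\kappa)$, the regret $r$ is $\KK\NN$-inf-compact along $S_\sigma$ and epi-\usc{} at each point of $S_\sigma$.
\item For each bounded continuous $g:X\times Y\to\RR$ with $\sup_x\Lip g(x,\cdot)<\kappa$, the multifunction $\Phi_g^*$ is \usco{}, and $u_g^*-u^*$ is continuous.
\end{enumerate}
\end{theorem}

The same $\kappa$ appears in (i) and (iii), so the theorem gives the exact size of the perturbations that the solutions withstand. Statement (i) says nothing about values, and in case (T) no semicontinuity of $u$ is assumed. The passage to the regret is unavoidable, since adding an arbitrary function of $x$ to $u$ does not change any solution. When continuity of values is included, case (T) takes the following form.

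\begin{corollary}[Necessity of $\KK\NN$-inf-compactness]\label{cor:converse}
Let $Y$ be a Tychonoff space, and let $0<\kappa\le+\infty$. The following statements are equivalent:
\begin{enumerate}
\item Berge's conclusions hold on $X$ for $u+g$ whenever $g:Y\to\RR$ is continuous and $\osc g<\kappa$.
\item For all $x\in X$ and all real $\lambda<u^*(x)+\kappa$, the function $u$ is $\KK\NN$-inf-compact at $x$ along $\{u\le\lambda\}$ and epi-\usc{} at each point $(x,y)$ with $u(x,y)\le\lambda$.
\end{enumerate}
For $\kappa=+\infty$, statement (ii) says that $u$ is $\KK\NN$-inf-compact and epi-\usc{}.
\end{corollary}

The proofs are given after two lemmas. The first shows that upper semicontinuity of solutions forces continuity of values.

\begin{lemma}\label{lem:envelope}
Let $g:Y\to\RR$ be bounded and continuous. Suppose that for each $t\in[0,1]$ there is a \usc{} multifunction $\Psi_t$ with $\emptyset\ne\Psi_t(z)\subset\Phi_{tg}^*(z)$ for all $z\in X$. Then $r_g^*$ is continuous.
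\end{lemma}

\begin{proof}
Fix an integer $N\ge1$. For $z\in X$ choose any $y_j\in\Psi_{j/N}(z)$, $j=0,\dots,N$, and let $v_j=r^*_{jg/N}(z)$. Using $y_j$ in problem $j-1$ and $y_{j-1}$ in problem $j$, we obtain
\[
g(y_j)/N\le v_j-v_{j-1}\le g(y_{j-1})/N.
\]
Since $v_0=0$, summation gives
\begin{equation}\label{eq:riemann}
0\le r_g^*(z)-\frac1N\sum_{j=1}^N g(y_j)\le\frac{\osc g}{N}.
\end{equation}
Fix $x$. The set $V_j$ of all $y$ such that $|g(y)-g(y')|<1/N$ for some $y'\in\Psi_{j/N}(x)$ is open and contains $\Psi_{j/N}(x)$. For all $z$ in some neighborhood of $x$ we thus have $\Psi_{j/N}(z)\subset V_j$ for $j=0,\dots,N$. Apply~\eqref{eq:riemann} at such a $z$ with any points $y_j$, and at $x$ with corresponding points $y_j'$. This yields $|r_g^*(z)-r_g^*(x)|\le(1+\osc g)/N$. As $N$ is arbitrary, $r_g^*$ is continuous at $x$.
\end{proof}

The second lemma recovers compactness from the values.

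\begin{lemma}\label{lem:tychonoff}
In case (T), statement (ii) of Theorem~\ref{thm:main} implies statement (iii).
\end{lemma}

\begin{proof}
Fix $x$, and let $f=r(x,\cdot)$. On the Stone--\v{C}ech compactification $\beta Y$ define the \lsc{} function $\bar f(\xi)=\sup_V\inf_{V\cap Y}f$, where $V$ runs over the neighborhoods of $\xi$. For each continuous $g:\beta Y\to\RR$,
\begin{equation}\label{eq:hull}
r_g^*(x)=\inf_Y(f+g)=\min_{\beta Y}(\bar f+g).
\end{equation}

\emph{Step 1: if $c=\bar f(\xi)<\kappa$, then $\xi\in Y$ and $f(\xi)=c$.}
We first construct a continuous $g_0:\beta Y\to[0,c]$ with $g_0(\xi)=0$ and $\bar f+g_0\ge c$. If $c=0$, take $g_0=0$. If $c>0$, the closed sets $A_n=\{\bar f\le c(1-2^{-n})\}$, $n\ge1$, increase and do not contain $\xi$. Choose continuous $h_n:\beta Y\to[0,1]$ with $h_n(\xi)=0$ and $h_n=1$ on $A_n$, and let $g_0=c\sum_{n\ge1}2^{-n}h_n$. Suppose $\bar f(\eta)<c$, and let $n$ be the least index with $\eta\in A_n$. Then $\bar f(\eta)\ge c(1-2^{1-n})$ and $g_0(\eta)\ge c\,2^{1-n}$. Hence $\bar f+g_0\ge c$ everywhere.

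By~\eqref{eq:hull}, $r_{g_0}^*(x)=c$. The set $K=\Phi_{g_0}^*(x)=\{y\in Y:f(y)+g_0(y)=c\}$ is compact by (ii), so it is closed in $\beta Y$. Suppose $\xi\notin K$. Choose a continuous $h:\beta Y\to[0,1]$ with $h(\xi)=0$ and $h=1$ on $K$, and put $g=g_0+\varepsilon h$, where $0<\varepsilon<\kappa-c$. The restriction of $g$ to $Y$ is in $\GG_\kappa$, and $r_g^*(x)=c$ by~\eqref{eq:hull}. However, $f+g>c$ on $Y$. So $\Phi_g^*(x)=\emptyset$, contrary to (ii). Therefore $\xi\in K$, which proves the claim.

\emph{Step 2: compactness.}
Let $(x_\alpha,y_\alpha)$ be a net in $S_\sigma$ with $x_\alpha\to x$, and let $\ell=\limsup_\alpha r(x_\alpha,y_\alpha)\in[0,\sigma]$. Pass to a subnet with $y_\alpha\to\xi\in\beta Y$. Suppose $\bar f(\xi)>\ell$, and choose $c$ with $\ell<c<\min\{\kappa,\bar f(\xi)\}$. There is a continuous $g:\beta Y\to[0,c]$ with $g(\xi)=0$ and $g=c$ on the closed set $\{\bar f\le c\}$. Then $r_g^*(x)\ge c$, whereas
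\[
\limsup_\alpha r_g^*(x_\alpha)\le\limsup_\alpha\,[r(x_\alpha,y_\alpha)+g(y_\alpha)]\le\ell.
\]
This contradicts continuity of $r_g^*$. Thus $\bar f(\xi)\le\ell$, and Step 1 gives $\xi\in Y$ and $r(x,\xi)\le\ell$.

\emph{Step 3: epi-upper semicontinuity.}
Let $r(x,y)<\gamma<\kappa$, and let $V$ be a neighborhood of $y$. Choose a continuous $g:Y\to[0,\gamma]$ with $g(y)=0$ and $g=\gamma$ outside $V$. Then $r_g^*(x)<\gamma$, so for each $z$ near $x$ there is $y'$ with $r(z,y')+g(y')<\gamma$. Both terms are nonnegative. Hence $y'\in V$ and $r(z,y')<\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)~$\Longrightarrow$~(ii) If $g\in\GG_\kappa$, then $tg\in\GG_\kappa$ for $t\in[0,1]$, and Lemma~\ref{lem:envelope} applies.

(ii)~$\Longrightarrow$~(iii) This is Lemma~\ref{lem:tychonoff} in case (T) and Lemma~\ref{lem:metric}, below, in case (M).

(iii)~$\Longrightarrow$~(iv) Let $L=\sup_x\Lip g(x,\cdot)$, fix $\sigma\in(L,\kappa)$, and set $w=r+g$. The metric $d$ is admissible for $w$, and every point at which the slope of $w$ is at most $\sigma-L$ belongs to $S_\sigma$. We check the hypotheses of Theorem~\ref{thm:local}(i) for $w$ at an arbitrary $x$.

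If $\gamma>w^*(x)$, then (E) gives $y$ with $w(x,y)<\gamma$ and $(x,y)\in S_\sigma$. Since $r$ is epi-\usc{} and $g$ is continuous at $(x,y)$, we have $w^*(z)<\gamma$ for all $z$ near $x$. So $w$ is \FPTusc{} at $x$.

Consider a net with $x_\alpha\to x$ along which the slope of $w$ tends to zero and $\ell=\limsup_\alpha w(x_\alpha,y_\alpha)<+\infty$. Pass to a subnet in $S_\sigma$ with $r(x_\alpha,y_\alpha)\to a$ and $g(x_\alpha,y_\alpha)\to b$. Then $a$ and $b$ are finite, and $a+b\le\ell$. By (iii), this subnet of $(y_\alpha)$ has an accumulation point $y$ with $r(x,y)\le a$. Continuity gives $g(x,y)=b$, so $w(x,y)\le\ell$. Thus $w$ is slope-inf-compact at $x$. Berge's conclusions for $w$ are exactly statement (iv).

(iv)~$\Longrightarrow$~(i) Take $g$ independent of $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
Both statements imply that $u^*$ is continuous; for (ii) this follows from Remark~\ref{rem:fkk}. So assume that $u^*$ is continuous, and use case (T). Then (i) is equivalent to statements (i) and (ii) of Theorem~\ref{thm:main} taken together. A net in $S_\sigma$ with $x_\alpha\to x$ is eventually in $\{u\le\lambda\}$ for each $\lambda>u^*(x)+\sigma$. A net in $\{u\le\lambda\}$ with $x_\alpha\to x$ is eventually in $S_\sigma$ for each $\sigma>\lambda-u^*(x)$. Subtracting the continuous function $u^*$ affects neither the $\KK\NN$-condition nor epi-upper semicontinuity. Hence (ii) is equivalent to statement (iii) of Theorem~\ref{thm:main}.
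\end{proof}

\subsection{Replacing nets with compact sets and sequences}\label{sec:nets}

Statement (ii) of Theorem~\ref{thm:main} involves only compactness at a fixed parameter and continuity of real functions on $X$. This allows $\KK\NN$-inf-compactness to be tested on small sets of parameters.

\begin{definition}[Determining cover]
A cover $\mathcal K$ of $X$ by subsets is \emph{determining} if every \usc{} function $v:X\to[0,1]$ whose restrictions to the members of $\mathcal K$ are continuous is itself continuous.
\end{definition}

\begin{theorem}[Maximum theorem over a cover]\label{thm:nets}
For a cover $\mathcal K$ of a topological space $X$, the following statements are equivalent:
\begin{enumerate}
\item The cover $\mathcal K$ is determining.
\item Berge's conclusions hold on $X$ for every problem such that $Y$ is Tychonoff, $u$ is epi-\usc{}, and $u$ is $\KK\NN$-inf-compact in each restricted problem $(K,Y,\Phi,u)$, $K\in\mathcal K$.
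\end{enumerate}
If they hold, every function $u$ as in (ii) is $\KK\NN$-inf-compact in the whole problem.
\end{theorem}

\begin{proof}
Assume (i), and let $g:Y\to\RR$ be bounded and continuous. Epi-upper semicontinuity of $u$ implies that $u_g^*$ is \usc{} on $X$. Corollary~\ref{cor:converse} with $\kappa=+\infty$, applied on each $K\in\mathcal K$, shows that $u_g^*|_K$ is continuous and that all sets $\Phi_g^*(x)$ are nonempty and compact. Composing $u_g^*$ with an increasing homeomorphism of $\RR$ onto $(0,1)$, we see from (i) that $u_g^*$ is continuous. In particular, so is $u^*$. Thus statement (ii) of Theorem~\ref{thm:main} holds in case (T) with $\kappa=+\infty$. That theorem and Corollary~\ref{cor:converse} give Berge's conclusions and $\KK\NN$-inf-compactness.

Conversely, let $v:X\to[0,1]$ be \usc{} with continuous restrictions to the members of $\mathcal K$. Take $Y=[0,1]$, $\Phi(x)=[v(x),1]$, and $u(x,y)=y$ on $\Gr(\Phi)$. For $y\in\Phi(x)$ the feasible decision $\max\{y,v(z)\}$ tends to $y$ as $z\to x$, so $u$ is epi-\usc{}. Over each $K\in\mathcal K$ the graph of $\Phi$ is closed in $K\times[0,1]$, so $u$ is $\KK\NN$-inf-compact there. By (ii), the function $v=u^*$ is continuous.
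\end{proof}

A \emph{$k_\RR$-space} is a space on which a real function is continuous whenever its restrictions to compact sets are.

\begin{corollary}\label{cor:products}
Let $Y$ be a Tychonoff space, and let $u$ be epi-\usc{}. Suppose that the sets $\{(x,y)\in K\times Y:u(x,y)\le\lambda\}$ are compact for all $\lambda\in\RR$ and $K\in\mathcal K$, where either
\begin{enumerate}
\item $X$ is a Hausdorff $k_\RR$-space, and $\mathcal K$ consists of its compact subsets; or
\item $X$ is an arbitrary product of metric spaces, and $\mathcal K$ consists of the convergent sequences together with their limits.
\end{enumerate}
Then Berge's conclusions hold on $X$.
\end{corollary}

\begin{proof}
The level sets over $K\in\mathcal K$ are compact and hence closed. So a net over $K$ with $x_\alpha\to x\in K$ and $\ell=\limsup_\alpha u(x_\alpha,y_\alpha)<+\infty$ has a subnet converging to a point $(x,y)$ that lies in every level set with $\lambda>\ell$. This is the $\KK\NN$-condition. It remains to show that $\mathcal K$ is determining, which is immediate in case (i).

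In case (ii) we use a standard argument for products; cf.~\cite{Noble}. Let $v$ be \usc{} and sequentially continuous, but not \lsc{} at $x$. Then $x$ lies in the closure of the open set $O=\{v<\gamma\}$ for some $\gamma<v(x)$. The points that differ from $x$ in finitely many coordinates are dense. We can therefore choose such points $z_n\in O$ inductively, with $z_n$ within $1/n$ of $x$ in each coordinate in which one of $z_1,\dots,z_{n-1}$ differs from $x$. Then $z_n\to x$, so $v(x)\le\gamma$, a contradiction.
\end{proof}

The compactness hypothesis in case (i) is $\KK$-inf-compactness. For Tychonoff $Y$, the corollary thus extends~\cite[Theorem 1.2]{FKV}, in which $X$ is compactly generated. The extension is strict: $\RR^I$ with $I$ uncountable is covered by case (ii) but is not compactly generated~\cite[Chapter 7, Problem J]{Kelley}.

\section{Stability of minima in metric spaces}\label{sec:metric}

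This section completes the proof of Theorem~\ref{thm:main} and then weakens its first statement for metrizable $Y$. In case (M) the level sets of $r$ need not be compact. A compact set is instead obtained as the solution set of a perturbed problem, and nets of small slope are shown to approach it by comparing two different slopes.

\begin{lemma}\label{lem:metric}
In case (M), statement (ii) of Theorem~\ref{thm:main} implies statement (iii).
\end{lemma}

\begin{proof}
For $\tau\in(0,\kappa)$ consider the Pasch--Hausdorff envelope
\begin{equation}\label{eq:ph}
e_\tau(z,y)=\inf_{k\in Y}\{r(z,k)+\tau d(k,y)\}.
\end{equation}
It is finite and $\tau$-Lipschitz in $y$. Moreover, $0\le e_\tau\le r$, and $e_\tau=r$ exactly on $S_\tau$. For $N>0$ and $g=\min\{N,\tau d(\cdot,y)\}\in\GG_\kappa$ we have $r_g^*=\min\{N,e_\tau(\cdot,y)\}$, because $\inf r(z,\cdot)=0$. Taking $N$ large, we conclude from (ii) that $e_\tau(\cdot,y)$ is continuous and that the infimum in~\eqref{eq:ph} is attained.

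Fix $x\in X$ and $0<\sigma<\tau<\kappa$, and write $f=r(x,\cdot)$. Let $(x,y)\in S_\sigma$, and let $k_z$ attain $e_\tau(z,y)$. As $z\to x$,
\[
(\tau-\sigma)\,d(k_z,y)\le e_\tau(z,y)-e_\sigma(z,y)\to0,\qquad r(z,k_z)\le e_\tau(z,y)\to f(y).
\]
Hence $r$ is epi-\usc{} at $(x,y)$.

Next, let $(x_\alpha,y_\alpha)$ be a net in $S_\sigma$ with $x_\alpha\to x$ and $\ell=\limsup_\alpha r(x_\alpha,y_\alpha)<+\infty$. Fix $N>\ell$, and set $e=\min\{N,e_\tau(x,\cdot)\}$. Then $-e\in\GG_\kappa$ and $0\le f-e\le f$, so $r_{-e}^*(x)=0$. By (ii), the set $K=\Phi_{-e}^*(x)=\{f=e\}$ is compact, and
\begin{equation}\label{eq:lower}
r(x_\alpha,y_\alpha)-e(y_\alpha)\ge r_{-e}^*(x_\alpha)\to0.
\end{equation}
In particular, eventually $e(y_\alpha)<N$, and then there is $k_\alpha$ with
\[
e(y_\alpha)=e_\tau(x,y_\alpha)=f(k_\alpha)+\tau d(k_\alpha,y_\alpha).
\]
Since $e$ is $\tau$-Lipschitz, $e(k_\alpha)\ge f(k_\alpha)$, and therefore $k_\alpha\in K$. Pass to a subnet with $k_\alpha\to y\in K$. Then $f(k_\alpha)=e(k_\alpha)\to e(y)=f(y)$, and~\eqref{eq:lower} gives
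\[
f(y)+\tau d(y,y_\alpha)\le r(x_\alpha,y_\alpha)+o(1).
\]
On the other hand, the net lies in $S_\sigma$ and $e_\sigma(\cdot,y)$ is continuous, so
\[
r(x_\alpha,y_\alpha)=e_\sigma(x_\alpha,y_\alpha)\le e_\sigma(x_\alpha,y)+\sigma d(y,y_\alpha)\le f(y)+\sigma d(y,y_\alpha)+o(1).
\]
As $\tau>\sigma$, the last two displays imply $y_\alpha\to y$ and $f(y)\le\ell$. This is the $\KK\NN$-condition.
\end{proof}

For metrizable $Y$, compactness of the solution sets need not be assumed, and upper semicontinuity is needed only for some of the solutions.

\begin{theorem}[Characterization of stable solutions for metrizable $Y$]
Assume (T) or (M), and let $Y$ be metrizable. The statements of Theorem~\ref{thm:main} hold if and only if, for each $g\in\GG_\kappa$, there is a \usc{} multifunction $\Psi$ with $\emptyset\ne\Psi(x)\subset\Phi_g^*(x)$ for all $x\in X$.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency we verify statement (ii) of Theorem~\ref{thm:main}. Continuity of $r_g^*$ follows from Lemma~\ref{lem:envelope}. To prove compactness, let $g\in\GG_\kappa$, and let $(y_n)_{n\ge1}$ be a sequence in $\Phi_g^*(x)$. Take a metric $\rho$ generating the topology of $Y$, with $\rho=d$ in case (M), and set
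\[
h(y)=\min\Bigl\{1,\ \inf_n\bigl(\rho(y,y_n)+1/n\bigr)\Bigr\}.
\]
The function $h$ is continuous and $\Lip h\le1$, so $g+\varepsilon h\in\GG_\kappa$ for some $\varepsilon>0$. Since $h\ge0$ and $h(y_n)\to0$, we have $u^*_{g+\varepsilon h}(x)=u_g^*(x)$. By assumption there is $y\in\Phi^*_{g+\varepsilon h}(x)$. It must belong to $\Phi_g^*(x)$ and satisfy $h(y)=0$, so it is an accumulation point of $(y_n)$. Thus $\Phi_g^*(x)$ is compact.
\end{proof}

\section{Counterexamples}\label{sec:examples}

The first example shows that epi-upper semicontinuity is needed in Theorems~\ref{thm:main} and~\ref{thm:nets}.

\begin{example}[Insufficiency of the \FPTusc{} property]
Let $Y=\{0,1\}$, $\Phi\equiv Y$, $u(x,0)=0$, and $u(x,1)=1-\one_A(x)$, where $A\subset X$. Then $u^*=0$, so $u$ is \FPTusc{}.

If $X=[0,1]$ and $A=\{0\}$, then $u$ is $\KK\NN$-inf-compact. For $g(y)=-\varepsilon y$ with $0<\varepsilon<1$, we have $\Phi_g^*(0)=\{1\}$ and $\Phi_g^*(x)=\{0\}$ for $x>0$. So $\Phi_g^*$ is not \usc{}.

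If $X$ is a Hausdorff space that is not compactly generated, choose a nonclosed set $A$ whose intersection with every compact set is closed. Then $u$ is $\KK$-inf-compact, but $\Phi^*$ is not \usc{} at any point of $\overline A\setminus A$.
\end{example}

The next example separates the compactness conditions used above.

\begin{example}[Slope-inf-compactness without stability]
Let $X=Y$ be an infinite-dimensional Hilbert space, let $\Phi\equiv Y$, and let $u(x,y)=\|y-x\|^2$. In the norm metric $s(x,y)=2\|y-x\|$, so $u$ is slope-inf-compact. The sections of the level sets and of the sets $S_\sigma$ are balls. Hence~\eqref{eq:fkk} fails, and the statements of Theorem~\ref{thm:main} fail for every $\kappa>0$.

Now let $X=Y=\RR$, $\Phi\equiv Y$, and $u(x,y)=(y-x)^2e^{-y^2}$. Berge's conclusions hold, since $u^*=0$ and $\Phi^*(x)=\{x\}$. Along the sequence $(0,n)$, both the regret and the Euclidean slope tend to zero. So neither the discrete nor the Euclidean metric can serve in Theorem~\ref{thm:local}(ii).
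\end{example}

Corollary~\ref{cor:global} quantifies over metrics and nets. The last example shows that, for a single problem, no criterion of a countable nature exists, even for continuous functions on Polish spaces.

\begin{example}[Compactness of solutions is not a Borel condition]
Let $X$ be a single point, which we omit from the notation. Let $Y$ be $\NN\times\NN^\NN$ with an isolated point $o$ added, and let all decisions be feasible. For a tree $T$ of finite sequences of integers, define
\[
u_T(o)=0,\qquad u_T(j,b)=\sum_{n\ge1}2^{-n}\,\one_{\{(b_1,\dots,b_n)\notin T\}}.
\]
The function $(T,y)\mapsto u_T(y)$ is continuous. The solution set is $\{o\}\cup(\NN\times[T])$, where $[T]$ is the set of infinite branches of $T$. It is compact if and only if $[T]=\emptyset$, and the trees with this property do not form a Borel set~\cite[Theorem 27.1]{Kechris}. Therefore Berge's conclusions are not equivalent to any condition built, by countably many Boolean operations, from inequalities on the values of $u$ at prescribed points.
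\end{example}

\section{Continuity of optimal orders for inventory control}\label{sec:inventory}

Single-item problems with setup costs are treated in~\cite[Section 6]{FKK}. Here we consider one period of a problem with items $i=1,2,\dots$. The inventory is $x\in X=\ell_1$. The order $y$ belongs to the nonnegative cone $Y$ of $\ell_1$, equipped with the norm metric, and $\Phi\equiv Y$. The cost is
\[
u(x,y)=\sum_{i\ge1}\varphi_i(x_i,y_i),\qquad \varphi_i(a,b)=k_i\one_{\{b>0\}}+cb+\EE h_i(a+b-D_i).
\]
The unit price is $c>0$, and the setup costs $k_i\ge0$ are summable. The holding and backorder cost $h_i\ge0$ vanishes at zero and is $p_i$-Lipschitz, where $p_i\to0$. The demands $D_i\ge0$ satisfy $\sum_ip_i\EE D_i<+\infty$. A perturbation $g(x,y)$ may represent the expected cost of later periods, and it may couple the items.

\begin{theorem}
The following statements hold for this problem.
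\begin{enumerate}
\item Berge's conclusions hold on $X$ for $u+g$ whenever $g:X\times Y\to\RR$ is bounded and continuous and $\sup_x\Lip g(x,\cdot)<c$.
\item In (i), the bound $c$ cannot be replaced with a larger number.
\item Condition~\eqref{eq:fkk} fails at every $x\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $u$ is finite, and it is \lsc{} as a sum of nonnegative \lsc{} functions. So (M) holds. The functions $u(\cdot,y)$ are Lipschitz with the common constant $\max_ip_i$. Hence $u^*$ is continuous, and $r$ is \lsc{} and epi-\usc{}.

Let $\sigma\in(0,c)$ and $(x,y)\in S_\sigma$. Cancelling a positive order $y_i$ saves at least $(c-p_i)y_i$, so $c-p_i\le\sigma$ whenever $y_i>0$. Thus $y$ is supported on the finite set $\{i:p_i\ge c-\sigma\}$. Since $u(x,y)\ge c\|y\|$, for a net in $S_\sigma$ with $x_\alpha\to x$ and bounded regret the orders $y_\alpha$ eventually lie in a bounded finite-dimensional set. Therefore $r$ is $\KK\NN$-inf-compact along $S_\sigma$, and Theorem~\ref{thm:main} with $\kappa=c$ gives (i).

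Fix $x$ and $y^*\in\Phi^*(x)$. The order $y^*$ has finite support, and each $y_i^*$ minimizes $\varphi_i(x_i,\cdot)$. For $t>0$ and $n$ outside this support, let $y^n$ be $y^*$ with its $n$th coordinate changed to $t$. The sequence $(y^n)$ has no accumulation point. For every $y\in Y$,
\[
u(x,y^n)-u(x,y)\le\varphi_n(x_n,t)-\varphi_n(x_n,y_n)\le(c+p_n+k_n/t)\,|t-y_n|.
\]
It follows that $\limsup_n s(x,y^n)\le c$ and $\limsup_n r(x,y^n)\le ct$. Hence statement (iii) of Theorem~\ref{thm:main} fails for every $\kappa>c$, which proves (ii). Given $\lambda>u^*(x)$, choose $t$ with $ct<\lambda-u^*(x)$. Then $(x,y^n)$ is eventually in $\{u\le\lambda\}$, which proves (iii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}, 3rd ed. Springer, 2006.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
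\bibitem{Berge} C.~Berge. \emph{Topological Spaces}. Oliver and Boyd, 1963.
\bibitem{Bessaga} C.~Bessaga. On the converse of the Banach ``fixed-point principle''. \emph{Colloq. Math.} 7 (1959), 41--43.
\bibitem{Cotrina} J.~Cotrina. Remarks on pseudo-continuity. arXiv:2201.03507, 2022.
\bibitem{CFL} J.~Cotrina, R.~Fierro, and R.~L\'opez. Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789, 2026.
\bibitem{DalMaso} G.~Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{FK} E.~A. Feinberg and P.~O. Kasyanov. Continuity of minima: local results. \emph{Set-Valued Var. Anal.} 23 (2015), 485--499.
\bibitem{FKK} E.~A. Feinberg, P.~O. Kasyanov, and D.~N. Kraemer. Continuity of parametric optima for possibly discontinuous functions and noncompact decision sets. arXiv:2109.06299, 2021.
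\bibitem{FKV} E.~A. Feinberg, P.~O. Kasyanov, and M.~Voorneveld. Berge's maximum theorem for noncompact image sets. \emph{J. Math. Anal. Appl.} 413 (2014), 1040--1046.
\bibitem{FKZ} E.~A. Feinberg, P.~O. Kasyanov, and N.~V. Zadoianchuk. Berge's theorem for noncompact image sets. \emph{J. Math. Anal. Appl.} 397 (2013), 255--259.
\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Kelley} J.~L. Kelley. \emph{General Topology}. Van Nostrand, 1955.
\bibitem{KR} P.~S. Kenderov and J.~P. Revalski. Dense existence of solutions of perturbed optimization problems and topological games. \emph{C. R. Acad. Bulgare Sci.} 63 (2010), 937--942.
\bibitem{Milgrom} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70 (2002), 583--601.
\bibitem{MS} J.~Morgan and V.~Scalzo. Pseudocontinuous functions and existence of Nash equilibria. \emph{J. Math. Econom.} 43 (2007), 174--183.
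\bibitem{Noble} N.~Noble. The continuity of functions on Cartesian products. \emph{Trans. Amer. Math. Soc.} 149 (1970), 187--198.
\bibitem{PT} P.~P\'erez-Aros and L.~Thibault. Weak compactness of sublevel sets in complete locally convex spaces. \emph{J. Convex Anal.} 26 (2019), 739--751.
\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SR} J.~Saint Raymond. Weak compactness and variational characterization of the convexity. \emph{Mediterr. J. Math.} 10 (2013), 927--940.
\bibitem{TZ92} G.~Tian and J.~Zhou. The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semicontinuities. \emph{J. Math. Anal. Appl.} 166 (1992), 351--364.
\bibitem{TZ95} G.~Tian and J.~Zhou. Transfer continuities, generalizations of the Weierstrass and maximum theorems: a full characterization. \emph{J. Math. Econom.} 24 (1995), 281--303.
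\bibitem{TopZ} H.~Topalova and N.~Zlateva. Generic continuity of the perturbed minima of certain parametric optimization problems. arXiv:2410.09526, 2024.
\bibitem{Zolezzi} T.~Zolezzi. Extended well-posedness of optimization problems. \emph{J. Optim. Theory Appl.} 91 (1996), 257--266.
\end{thebibliography}

\end{document}
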